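\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\lo}{\underline{e}}
\newcommand{\hi}{\overline{e}}

\title{Certifying Lemons with Weak Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monopolist certifier sells experiments to a privately informed sender who wants to be accepted by a pessimistic receiver. For two types and perfect testing, Chopra (2024) shows that a high enough evidence threshold gives the receiver her first best. This paper determines what any acceptance standard can achieve when certificates must be derived from a noisy pass/fail test. There are finitely many types, and types that pass more often are weakly more valuable. In every equilibrium that benefits the receiver, the share of senders accepted is at least the monopoly revenue from selling the test itself. I give a formula for the receiver's best equilibrium payoff. It is attained either by a threshold or by accepting two signals, one of which is bad news. With binary quality and a test that high quality always passes, thresholds are optimal only when they achieve the first best or when no standard helps at all. In Chopra's own model with a cap on accepted likelihood ratios, thresholds can be worthless while a two-signal standard comes arbitrarily close to the first best.
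\end{abstract}

\section*{Introduction}

Suppose a regulator approves products on the basis of certificates that producers buy from a profit-maximizing laboratory. She decides which results to accept. The laboratory decides which experiments to sell and at what prices. Which results should she accept?

\citet{chopra} gives an answer for two types of sender and a certifier that can tell them apart perfectly. Let $\mu$ be the share of high types. If the receiver accepts only likelihood ratios above a threshold greater than $1/\mu$, the certifier finds it too expensive to serve the low type, and the receiver obtains her first best. This needs strong evidence, particularly when high types are rare. I ask how far the result can be pushed when such evidence is unavailable.

To this end I let the certifier observe only a noisy pass/fail test. The sender has any finite number of types, ordered so that a type with a higher chance of passing is weakly more valuable. Acceptance is worth one to the sender. Let $R$ be the revenue of a textbook monopolist who sells the test at a posted price when every pass is accepted. There are three results.

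Theorem 1 is a lower bound. Whatever set of signals the receiver accepts, either she gains nothing from certification or she accepts at least a share $R$ of all senders. When $R>\mu$ she must therefore accept lemons, because their fees are needed to keep the certifier from selling the test to a wider market.

Theorem 2 gives a construction. The receiver accepts the best signal and one unfavorable signal, and rejects everything in between. The certifier then sells acceptance lotteries that leave the sender no rent, and it serves types in the order that the receiver prefers. When $R>\mu$, the receiver can gain at all, and high types fail rarely enough, this standard meets the lower bound exactly.

Theorem 3 solves the receiver's problem for every test and type distribution in the model. Her best equilibrium uses either this two-signal standard or a threshold.

These results mark the limit of high standards. With binary quality and a test that high quality always passes, every threshold is strictly suboptimal whenever the best payoff lies strictly between zero and the first best (Proposition 1). The loss can be total. In an example within Chopra's model, the share of high types is $1/10$ and accepted likelihood ratios are capped at $9$. Every threshold gives the receiver nothing. Accepting just the ratios $9$ and $1/4$ gives her three quarters of the first best.

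Section 1 presents the model and Section 2 the equilibrium concept. Section 3 states the results. Section 4 discusses related work. Proofs are in the appendix.

\section{Model}

\subsection{Timing}

The certifier posts a menu of experiments and prices. The sender learns his type and privately buys at most one option. The receiver sees the resulting signal, or the absence of a certificate, but not the option bought. She then accepts or rejects.

\subsection{Sender and Receiver}

The sender has type $i\in\{1,\dots,n\}$ with probability $\mu_i>0$. He gains $1$ from acceptance. The receiver gains $v_i$ from accepting type $i$ and $0$ from rejecting, where for some $1\le k<n$,
\[
v_1\ge\dots\ge v_k>0>v_{k+1}\ge\dots\ge v_n,\qquad \sum_i\mu_iv_i<0 .
\]
Types $i\le k$ are \textbf{high} and the others are \textbf{lemons}. Put $u_i=\mu_1+\dots+\mu_i$, $u_0=0$ and $\mu=u_k$.

\subsection{Information}

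The certifier has a test that type $i$ passes with probability $x_i$, where
\[
1\ge x_1>x_2>\dots>x_n\ge0 .
\]
An experiment is a garbling of the test result. Each signal is identified with its likelihood ratio $e\in[0,\infty]$, its probability after a pass divided by its probability after a failure. Signals $e>1$ are \textbf{good news} and signals $e<1$ are \textbf{bad news}. An experiment may also withhold the certificate.

The receiver's standard is a Borel \textbf{acceptance set} $E\subset[0,\infty]$. A \textbf{threshold} is a set $[e,\infty]$. Only the accepted part of an experiment matters. I describe it by a finite measure $z$ on $E$ such that
\[
s=\int\min\{e,1\}\,dz\le1,\qquad f=\int\min\{1/e,1\}\,dz\le 1 .
\]
The numbers $s$ and $f$ are the acceptance probabilities after a pass and after a failure. With the remaining probability no certificate is issued. A sender who passes with probability $x$ produces accepted signals according to the measure $y_e(x)\,dz(e)$, where
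\[
y_e(x)=\min\{e,1\}\,x+\min\{1/e,1\}\,(1-x).
\]
Thus $y_\infty(x)=x$, $y_1(x)=1$ and $y_0(x)=1-x$.

The model of \citet{chopra} is the case $n=2$, $(x_1,x_2)=(1,0)$ and $(v_1,v_2)=(1-\pi^*,-\pi^*)$, where $\pi^*>\mu$ is the receiver's cutoff belief.\footnote{His experiments always issue a signal, and he may take $0\notin E$. I use his model only with $\sup E<\infty$. A withheld certificate can then be replaced by the rejected signals $0$ and $\infty$, so the same accepted parts are feasible.}

\section{Equilibrium}

A menu gives each type an option $(z_i,\rho_i)$ with price $\rho_i\ge0$. Write $\beta_i=s_i-f_i$. Type $i$ is accepted with probability $a_i=f_i+\beta_ix_i$ and earns the rent $U_i=a_i-\rho_i$. The menu is \textbf{incentive compatible} (IC) if
\[
U_i\ge\max\{0,\ f_j+\beta_jx_i-\rho_j\}\qquad\text{for all }i,j .
\]
Adding two of these constraints shows that $\beta_1\ge\dots\ge\beta_n$. An IC menu is \textbf{obedient} if the receiver is willing to accept the signals in $E$:
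\[
\sum_i\mu_iv_i\int_By_e(x_i)\,dz_i(e)\ge0\qquad\text{for every Borel }B\subset E .
\]
By pessimism she then prefers to reject a sender without a certificate.

An \textbf{equilibrium} is a set $E$ together with a menu that maximizes revenue among the menus obedient for $E$. In his model, \citet[Lemma 3]{chopra} shows that these pairs describe the perfect Bayesian equilibria that survive his refinement. I take this reduced form as the definition. The certifier's revenue, the acceptance rate and the receiver's payoff are
\[
\Pi=\sum_i\mu_i\rho_i,\qquad A=\sum_i\mu_ia_i,\qquad W=\sum_i\mu_iv_ia_i\ \ge 0.
\]

\subsection{Benchmarks}

Accepting the best share $q$ of senders means accepting type $i$ with probability $t_i(q)=\min\{1,(q-u_{i-1})^+/\mu_i\}$. For a function $\varphi$ of the type, write $[\varphi]_q=\sum_i\mu_it_i(q)\varphi_i$. Define
\[
V(q)=[v]_q,\qquad N(q)=[v\,(1-x)]_q .
\]
The function $V$ increases on $[0,\mu]$ and strictly decreases on $[\mu,1]$. The \textbf{first best} is $V(\mu)$. Let $K$ be the zero of $V$ in $(\mu,1)$. It is the acceptance rate under the sender-optimal persuasion of \citet{kg}. Every IC menu satisfies
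\begin{equation}\label{basic}
\Pi\le A\qquad\text{and}\qquad W\le V(A).
\end{equation}

The function $N$ is also strictly decreasing on $[\mu,1]$, and $N(\mu)\ge0$. For $x^\circ\in(x_{k+1},x_k)$ we have $N(K)=-[v\,(x-x^\circ)]_K<0$. So $N$ has a unique zero $D$ in $[\mu,K)$. The best share $D$ is the largest top group that the receiver would accept after a failed test. If high types never fail, then $D=\mu$.

For $e\ge1$ define the monopoly revenues
\[
R_e=\max_j\,u_j\,y_e(x_j),\qquad R=R_\infty=\max_j\,u_jx_j .
\]
The function $e\mapsto R_e$ is continuous and nonincreasing.

\subsection{Two Simple Menus}

For $e\ge 1$, the \textbf{posted-price menu} $P(e,j)$ sells a unit mass on $e$ to the types $i\le j$ at the price $y_e(x_j)$. It is IC and earns $u_jy_e(x_j)$. The most that the receiver can get from a monopoly price is
\[
T=\max\Big\{\sum_{i\le j}\mu_iv_iy_e(x_i)\ :\ e\in[1,\infty],\ \ u_jy_e(x_j)=R_e\Big\}.
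\]
The maximum exists by compactness. If $T>0$, it is attained at some $e>1$.

For $e<1<e'$, the weights
\begin{equation}\label{weights}
w=\frac{1-1/e'}{1-e/e'},\qquad w'=\frac{1-e}{1-e/e'}
\end{equation}
satisfy $wy_e+w'y_{e'}\equiv1$. The \textbf{flat menu} $F(e,e',q)$ gives type $i$ the masses $t_i(q)w$ on $e$ and $t_i(q)w'$ on $e'$, at the price $t_i(q)$. Every option is worth exactly its price to every type. So the menu is IC, with $\Pi=A=q$ and $W=V(q)$.

\section{Equilibrium Outcomes}

\subsection{A Lower Bound on Acceptance}

\begin{thm}\label{lower}
In every equilibrium with $W>0$, the number $\hi=\sup E$ exceeds $1$, and
\[
R\le R_{\hi}\le\Pi\le A<K .
\]
Consequently $W\le V(\max\{\mu,R_{\hi}\})\le V(\max\{\mu,R\})$.
\end{thm}
\begin{proof}See the appendix.\end{proof}

If the receiver gains anything, some accepted signal is more convincing than it needs to be. The certifier could sell a little of that signal at the monopoly price without making it unacceptable. It refrains only if its menu already earns the monopoly revenue. Senders pay only for acceptance, so the receiver has to accept enough of them to fund that revenue.

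\subsection{Accepting Bad News}

\begin{thm}\label{construct}
Let $\hi\in(1,\infty]$, and let $q>\mu$ satisfy $\max\{R_{\hi},D\}\le q<K$. Put
\[
\lo=\frac{-N(q)}{V(q)-N(q)}\in[0,1).
\]
Then $E=\{\lo,\hi\}$ and the flat menu $F(\lo,\hi,q)$ form an equilibrium, with $\Pi=A=q$ and $W=V(q)$. If $q>R_{\hi}$, every equilibrium with this acceptance set has $a_i=t_i(q)$ and $U_i=0$ for all $i$.
\end{thm}
\begin{proof}See the appendix.\end{proof}

Bad news has two roles. First, it offsets the advantage that a high type would have in a lemon's experiment, so lemons can be served without conceding rent. Second, it rations them. Lemons produce the bad signal disproportionately, and $\lo$ is chosen so that the receiver is just willing to accept it when the best share $q$ is served.

\subsection{Receiver Optimal Equilibrium}

Let $W^*$ be the supremum of $W$ over all equilibria.

\begin{thm}\label{value}
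If $R\ge K$, then $W^*=0$. If $R<K$, then
\[
W^*=\max\big\{\,T,\ V(\max\{R,D\})\,\big\}>0,
\]
and this payoff is attained by a threshold with a posted-price menu or by a set $\{\lo,\infty\}$, $\lo<1$, with a flat menu.

If $\mu<R<K$ and $D\le R$, then $W^*=V(R)$, so the bound of Theorem~\ref{lower} is attained. In this case the acceptance set of every receiver optimal equilibrium contains bad news.
\end{thm}
\begin{proof}See the appendix.\end{proof}

The hard case is a standard with several good-news signals, some of which leave the receiver indifferent. The certifier then need not post a price. The proof shows that such an equilibrium is worth at most $V(D)$.

\begin{rem}
When $R<K$, the payoff $V(\max\{R,D\})$ can be approached without favorable tie-breaking by the certifier. Take $q$ slightly above $\max\{R,D\}$ in Theorem~\ref{construct}.
\end{rem}

\begin{rem}
Both terms of the formula are needed. Proposition~\ref{binary} gives cases in which the second is larger. For the first, take two types with $\mu=1/10$, $v=(1/3,-2/3)$ and $x=(1/2,0)$. The second term is half of the first best, while $P(19,1)$ is a monopoly menu and gives $10/19$ of it.
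\end{rem}

\begin{rem}
A worse test can help. If $R\ge K$, record each pass as a failure with probability $1-\gamma$, where $0<\gamma<K/R$. Monopoly revenue falls to $\gamma R<K$, and $W^*$ becomes positive.
\end{rem}

\subsection{The Cost of Thresholds}

Suppose that quality is binary and that the test raises no false alarms:
\begin{equation}\label{bin}
k=1,\qquad x_1=1,\qquad v_1=1-\pi^*,\qquad v_i=-\pi^*\ \text{ for } i\ge2 .
\end{equation}
Lemons differ only in how often they escape detection. Here $K=\mu/\pi^*$, $D=\mu\le R$, and $V(q)=\pi^*(K-q)$ for $q\ge\mu$. Let $j$ be the smallest index with $u_jx_j=R$. Let $S=\sum_{i\le j}\mu_i(x_i-x_j)$ be the consumer surplus at this monopoly price.

\begin{prop}\label{binary}
Under \eqref{bin}, $W^*=\pi^*(K-R)^+$. The best equilibrium payoff over thresholds, and also over all $E\subset[1,\infty]$, is $\pi^*(K-R-S)^+$. Hence a threshold is optimal if and only if $R=\mu$, when it gives the first best, or $R\ge K$, when every equilibrium gives zero.
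\end{prop}
\begin{proof}See the appendix.\end{proof}

Under a useful threshold, acceptances pay for both the monopoly profit and the sender's rent. Under the optimal standard they pay for the profit alone.

The same comparison applies to Chopra's model when accepted evidence is weaker than his bound $1/\mu$.

\begin{cor}\label{cap}
In the model of \citet{chopra}, let $1<L<1/\mu$ and consider equilibria with $E\subset[0,L]$. The receiver's best payoff is
\[
\Big(\mu-\frac{\pi^*}{L}\Big)^+ .
\]
When positive, it is attained by $E=\{\lo,L\}$ with $\lo=(1/L-\mu)/(\mu/\pi^*-\mu)$. Her best payoff over capped thresholds $[e,L]$, and over all $E\subset[1,L]$, is
\[
\Big(\mu(1-\pi^*)-\frac{\pi^*(1-\mu)}{L}\Big)^+ .
\]
If $\mu\le2-1/\pi^*$, the latter payoff is zero for every $L<1/\mu$, while the former tends to the first best $\mu(1-\pi^*)$ as $L\uparrow1/\mu$.
\end{cor}
\begin{proof}See the appendix.\end{proof}

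\begin{ex}
Let $\mu=1/10$, $\pi^*=2/3$ and $L=9$. Capped thresholds give zero, and the best standard gives $7/9$ of the first best. Consider the nearby standard $E=\{1/4,9\}$. The high type pays $1$ for the following experiment.
\[
\begin{array}{l|cc}
 & e=9 & e=1/4\\ \hline
\text{high type} & 27/35 & 8/35\\
\text{lemon} & 3/35 & 32/35
\end{array}
\]
The lemon pays $1/72$ to have the same experiment run with probability $1/72$. After the signal $1/4$ the receiver's belief is exactly $2/3$. Revenue is $9/80$, just above $R_9=1/9$. By Theorem~\ref{construct}, every equilibrium with this standard gives the receiver $3/4$ of the first best.
\end{ex}

\section{Literature Review and Discussion}

The closest work is \citet{chopra}, from which I take the game, the description of signals by likelihood ratios, and the equilibrium concept. References are to the July 2024 version. His Theorem 1 identifies $1/\mu$ as the standard needed for separation. His Lemma 6 solves the certifier's problem for two types and two accepted signals. The two-type flat menu appears there, and he notes that bad news can be accepted in equilibrium. Theorem~\ref{construct} extends the optimality of that menu to many types and noisy tests. His paper does not contain the lower bound, the receiver's optimum when separation is out of reach, or the finding that she may need to accept bad news to attain it.

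That a certifier can capture the surplus with certificates that do not discriminate among their buyers goes back to \citet{lizzeri}. \citet{ali} study the sale of hard information under worst-case equilibrium selection. \citet{celik} show that a certifier restricts hard information because it raises information rents. The same force makes flat menus attractive here. The reduction of one-dimensional screening to posted prices, used in Lemma~\ref{good} and in the proof of Theorem~\ref{construct}, is standard \citep{myerson,riley}.

\citet{dks} show that a planner can gain by raising the certification standard. \citet{aw} find that a regulator may prefer a less precise signal because it increases certification. \citet{pp} show that a designer may optimally reward low signals in order to change the behavior of those she classifies. Their designer commits to decisions that she would want to reverse. Here each acceptance is optimal given the receiver's belief, and the standard works through the intermediary's pricing.

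The proofs use that the test has two outcomes and that value is ordered by the chance of passing. They do not cover tests with more outcomes, under which the certifier's screening problem can be multidimensional. I do not know the receiver's optimum in that case.

\section{Appendix}

\subsection{Useful Lemmas}

\begin{lem}\label{sc}
Let $e\le e'$ and $c_1,\dots,c_n\ge0$. If $\sum_i\mu_iv_iy_e(x_i)c_i$ is nonnegative (positive), then $\sum_i\mu_iv_iy_{e'}(x_i)c_i$ is nonnegative (positive).
\end{lem}
\begin{proof}
Fix $x^\circ\in(x_{k+1},x_k)$. The affine function $y_e(x)/y_e(x^\circ)$ equals $1$ at $x^\circ$. Its slope $(e-1)/(ex^\circ+1-x^\circ)$ increases with $e$. Since $v_i(x_i-x^\circ)>0$, we get $v_iy_{e'}(x_i)/y_{e'}(x^\circ)\ge v_iy_e(x_i)/y_e(x^\circ)$ for every $i$.
\end{proof}

\begin{lem}\label{finite}
Take an equilibrium with acceptance set $E$, and a finite $E_0\subset E$. There is an equilibrium with the same $(s_i,f_i,\rho_i)_i$ whose acceptance set $E'$ is finite and satisfies $E_0\subset E'\subset E$.
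\end{lem}
\begin{proof}
Let $\nu=\sum_iz_i$ and $g_i=dz_i/d\nu\in[0,1]$. By obedience, $\sum_i\mu_iv_iy_e(x_i)g_i(e)\ge0$ on a set $B\subset E$ of full $\nu$-measure. The vector $(s_i,f_i)_i$ is the $\nu$-integral of
\[
\Gamma(e)=\big(g_i(e)\min\{e,1\},\ g_i(e)\min\{1/e,1\}\big)_i\in\mathbb R^{2n}.
\]
The mean of a bounded random vector lies in the convex hull of its values. So this integral is a finite sum $\sum_lc_l\Gamma(e_l)$ with $c_l\ge0$ and $e_l\in B$. Give type $i$ the mass $c_lg_i(e_l)$ on $e_l$, keep the prices, and let $E'$ consist of $E_0$ and the $e_l$. The new menu is obedient. It is optimal because every menu obedient for $E'$ is obedient for $E$.
\end{proof}

For finite $E$, write $z_{ie}=z_i(\{e\})$ and $\Omega_e=\sum_i\mu_iv_iy_e(x_i)z_{ie}$. Obedience says $\Omega_e\ge0$ for all $e$, and $W=\sum_e\Omega_e$. Call $e$ \textbf{slack} if $\Omega_e>0$. Type $i$ \textbf{uses} $e$ if $z_{ie}>0$.

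\begin{lem}\label{mix}
Take an equilibrium with finite $E$. An IC menu on $E$ that violates obedience only at slack signals earns at most $\Pi$. In particular, if $e\ge1$ is slack, then $\Pi\ge R_e$.
\end{lem}
\begin{proof}
Mix the two menus type by type, with a small weight on the new one. All constraints and the revenue are linear, so the mixture is obedient and cannot earn more than $\Pi$. For the last claim use the menus $P(e,j)$.
\end{proof}

Put $d_1=1-x_1$ and $d_i=1-x_i+u_{i-1}(x_{i-1}-x_i)/\mu_i$ for $i\ge2$. Then $d_i\ge1-x_i$ and $\sum_{i\le j}\mu_id_i=u_j(1-x_j)$.

\begin{lem}\label{good}
Let $E\subset(1,\infty]$ have a least element $e_1$.

\emph{(a)} Experiments $(z_i)$ on $E$ are part of an IC menu if and only if $\beta_1\ge\dots\ge\beta_n$. The least total rent is then $\sum_{i\ge2}u_{i-1}(x_{i-1}-x_i)\beta_i$, and the greatest revenue is $\sum_i\mu_i(s_i-d_i\beta_i)$.

\emph{(b)} No IC menu on $E$ earns more than $R_{e_1}$. One that earns $R_{e_1}$ has $W\le T$.
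\end{lem}
\begin{proof}
(a) Here $\beta_i\ge0$. The constraints $U_n\ge0$ and $U_{i-1}\ge U_i+\beta_i(x_{i-1}-x_i)$ give the lower bound on rents. When $\beta$ is monotone, making them bind yields an IC menu with nonnegative prices. The revenue formula follows from $a_i=s_i-\beta_i(1-x_i)$.

(b) Let $c=1-1/e_1>0$, $\sigma_i=\min\{1,\beta_i/c\}$ and $\sigma_{n+1}=0$. Then $\sigma$ is nonincreasing. Every experiment on $E$ has $\beta\ge cs$, so $s_i\le\sigma_i$. Also $\beta_i\ge c\sigma_i$. Revenue is therefore at most
\[
\sum_i\mu_i\sigma_i(1-cd_i)=\sum_j(\sigma_j-\sigma_{j+1})\,u_jy_{e_1}(x_j)\le R_{e_1}.
\]
Suppose that revenue equals $R_{e_1}$. Then $s_i=\sigma_i$ and $(1-x_i)(\beta_i-c\sigma_i)=0$, so $a_i=\sigma_iy_{e_1}(x_i)$. Moreover, the weights $\sigma_j-\sigma_{j+1}$ sum to one and vanish unless $u_jy_{e_1}(x_j)=R_{e_1}$. Hence $W$ is an average of numbers that appear in the definition of $T$.
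\end{proof}

\begin{lem}\label{rescale}
Let $L\in(1,\infty]$. Replace each $x_i$ by $y_L(x_i)$, and each signal $e\in[1,L]$ by the $\tilde e\in[1,\infty]$ with $1-1/\tilde e=(1-1/e)/(1-1/L)$. This identifies equilibria with $E\subset[1,L]$ with equilibria of the new model whose acceptance sets lie in $[1,\infty]$. It preserves payoffs, the monopoly revenue of each signal, $V$, $K$ and $D$.
\end{lem}
\begin{proof}
For $e\ge1$ we have $1-y_e(x)=(1-1/e)(1-x)$. So $y_{\tilde e}(y_L(x))=y_e(x)$, and $N$ is multiplied by $1-1/L$. In both models an experiment on these signals is feasible exactly when its total mass is at most one.
\end{proof}

\subsection{Proof of Theorem 1}

Since $W>0$, \eqref{basic} gives $\Pi\le A<K$. It follows that
\begin{equation}\label{noone}
1\notin E ,
\end{equation}
because selling type $i$ the mass $t_i(K)$ on the signal $1$, at the price $t_i(K)$, would be obedient and earn $K$.

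First let $E$ be finite. Suppose that $E\subset[0,1)$, so that $-\beta_i=\sum_e(1-e)z_{ie}\ge0$. By Lemma~\ref{sc} with $e'=1$, the sum $\sum_i\mu_iv_iz_{ie}$ is nonnegative for every $e$ and positive for a slack $e$. Hence $\sum_i\mu_iv_i(-\beta_i)>0$. But $-\beta_i$ is nondecreasing in $i$, so
\[
\sum_i\mu_iv_i(-\beta_i)\le(-\beta_k)\sum_i\mu_iv_i\le0 .
\]
This contradiction shows that $\hi>1$.

No signal $e<1$ is slack. Otherwise consider $F(e,\hi,K)$. It satisfies obedience at $\hi$, by $V(K)=0$ and Lemma~\ref{sc}. Lemma~\ref{mix} would then give $\Pi\ge K$. So some $e>1$ is slack, and Lemma~\ref{mix} gives $\Pi\ge R_e\ge R_{\hi}\ge R$.

For general $E$, apply Lemma~\ref{finite} with $E_0=\{e\}$, let $e\in E$ tend to $\hi$, and use the continuity of $R_e$. The bound on $W$ follows from \eqref{basic}. \qed

\subsection{Proof of Theorem 2}

Since $D\le q<K$, we have $N(q)\le0<V(q)$, so $\lo\in[0,1)$. Write $y_i=y_{\hi}(x_i)$, $\underline y_i=y_{\lo}(x_i)$ and $\delta=1/\hi$. Then $y_i\in[\delta,1]$ is strictly decreasing in $i$, and $\underline y_i\ge 0$ is strictly increasing. By the choice of $\lo$,
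\[
[v\underline y]_q=\lo\,(V(q)-N(q))+N(q)=0 .
\]
With Lemma~\ref{sc}, this makes $F(\lo,\hi,q)$ obedient. It earns $q$. Take any obedient menu on $E$, and let $\Pi$ be its revenue. I show that $\Pi\le q$.

\medskip\noindent\textbf{Step 1: prices.} Let $w,w'$ be the weights \eqref{weights} for $\lo,\hi$. Put $\alpha_i=z_{i\lo}/w\ge0$ and $b_i=z_{i\hi}-\alpha_iw'$. Option $i$ leads to acceptance with probability $\alpha_i+b_iy_{\hi}(x)$. Thus $s_i=\alpha_i+b_i$ and $f_i=\alpha_i+\delta b_i$, and $b_i=\beta_i/(1-\delta)$ is nonincreasing. Write $b_i=b_i^+-b_i^-$ for its positive and negative parts. Feasibility gives
\begin{equation}\label{feas}
\alpha_i\le1-b_i^++\delta b_i^- .
\end{equation}
Write $b_i^+=\sum_{j\ge i}\lambda_j$ with $\lambda_j\ge0$. Then
\begin{equation}\label{rent}
U_i\ge\sum_{j\ge i}\lambda_j(y_i-y_j).
\end{equation}
Indeed, the right side is zero if $i=n$ or $b_{i+1}\le0$. Otherwise \eqref{rent} follows by backward induction from $U_i\ge U_{i+1}+b_{i+1}(y_i-y_{i+1})$. Since $\rho_i=\alpha_i+b_iy_i-U_i$ and $y_i\ge\delta$,
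\begin{equation}\label{rev}
\Pi\le\sum_i\mu_i(\alpha_i-\delta b_i^-)+\sum_j\lambda_ju_jy_j .
\end{equation}

\noindent\textbf{Step 2: a multiplier for bad news.} Let $r$ be the type with $u_{r-1}<q\le u_r$. It is a lemon because $q>\mu$, and so $\underline y_r>0$. Put
\[
\psi_i=1+\frac{v_i\underline y_i}{|v_r|\underline y_r},\qquad \Psi_j=\sum_{i\le j}\mu_i\psi_i^+ .
\]
The number $\psi_i$ is positive for $i<r$, zero for $i=r$ and negative for $i>r$. Hence $\psi_i^+=t_i(q)\psi_i$ and $\Psi_j=[\psi]_{\min\{u_j,q\}}$. The function $u\mapsto[v\underline y]_u$ is nondecreasing up to $\mu$, decreasing afterwards, and zero at $0$ and at $q$. So it is nonnegative on $[0,q]$, and
\begin{equation}\label{Psi}
\Psi_j\ge\min\{u_j,q\},\qquad\Psi_n=q .
\end{equation}
It follows that $\sum_{i>j}\mu_i\psi_i^+\le(q-u_j)^+\le\sum_{i>j}\mu_i$ for $j=0,\dots,n$. As $b_i^-$ is nonnegative and nondecreasing, $\sum_i\mu_i\psi_i^+b_i^-\le\sum_i\mu_ib_i^-$.

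Obedience at $\lo$ says that $\sum_i\mu_iv_i\underline y_i\alpha_i\ge0$. Together with \eqref{feas}, this gives
\begin{equation}\label{chain}
\sum_i\mu_i\alpha_i\le\sum_i\mu_i\psi_i\alpha_i\le\sum_i\mu_i\psi_i^+(1-b_i^++\delta b_i^-)\le q-\sum_j\lambda_j\Psi_j+\delta\sum_i\mu_ib_i^- .
\end{equation}
Substituting in \eqref{rev},
\[
\Pi\le q-\sum_j\lambda_j(\Psi_j-u_jy_j)\le q .
\]
The last inequality holds by \eqref{Psi}, because $u_jy_j\le\min\{u_j,R_{\hi}\}\le\min\{u_j,q\}$.

\medskip\noindent\textbf{Step 3: uniqueness.} Let $q>R_{\hi}$ and $\Pi=q$, so that \eqref{rent}, \eqref{rev} and \eqref{chain} hold with equality. If $y_j<1$, then $u_jy_j<\min\{u_j,q\}$ and so $\lambda_j=0$. Only $y_1$ can equal $1$. Hence $b_i^+(1-y_i)=0$ and $U_i=0$ for all $i$. Equality in \eqref{rev} also gives $b_i^-(y_i-\delta)=0$.

For $i<r$, equality in \eqref{chain} makes \eqref{feas} bind, so
\[
a_i=1-b_i^+(1-y_i)-b_i^-(y_i-\delta)=1 .
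\]
For $i>r$ it gives $\alpha_i=0$. Since $b_i^+=0$ for these types, $a_i=0$. Finally $A=\Pi=q$, so $a_r=t_r(q)$. \qed

\subsection{Proof of Theorem 3}

The following lemma handles good-news standards under which obedience constrains the certifier.

\begin{lem}\label{binding}
Take an equilibrium with finite $E\subset(1,\infty]$, $W>0$ and $\Pi<R_{\min E}$. Then $W\le V(D)$.
\end{lem}
\begin{proof}
If $x_k=1$, then $D=\mu$ and there is nothing to prove. So let $x_k<1$. By Lemma~\ref{rescale} with $L=\max E$, we may assume that $\infty\in E$. Label signals by $\delta=1/e$. They form a finite set $\Delta\subset[0,1)$ that contains $0$. Put $Y_\delta(x)=x+\delta(1-x)$. Then
\[
s_i=\sum_\delta z_{i\delta},\qquad\beta_i=\sum_\delta(1-\delta)z_{i\delta},\qquad\Omega_\delta=\sum_i\mu_iv_iY_\delta(x_i)z_{i\delta}.
\]
By Lemma~\ref{good}(a) and linear programming duality, there are $\kappa_\delta\ge0$ with $\kappa_\delta\Omega_\delta=0$ such that the equilibrium experiments maximize
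\[
\mathcal L=\sum_i\mu_i\Big(s_i-d_i\beta_i+v_i\sum_\delta h_i(\delta)z_{i\delta}\Big),\qquad h_i(\delta)=\kappa_\delta Y_\delta(x_i),
\]
subject only to $z\ge0$, $s_i\le1$ and $\beta_1\ge\dots\ge\beta_n$. Since $\Pi<R_{\min E}$, some multiplier is positive.

\medskip\noindent\textbf{Step 1: only $\delta=0$ is slack.} Let $\delta$ be slack. Then $\kappa_\delta=0$, and some high type $i$ uses $\delta$. By Lemma~\ref{mix}, $\delta<\max\Delta$. If $\delta>0$, choose $\delta'<\delta<\delta''$ in $\Delta$ such that $\kappa_{\delta'}+\kappa_{\delta''}>0$. In $z_i$, replace some mass on $\delta$ by a mixture of $\delta'$ and $\delta''$ with mean $\delta$. This preserves $s_i$ and $\beta_i$ and raises $\mathcal L$, a contradiction. Hence $W=\Omega_0$, $\kappa_0=0$, and some high type uses $0$.

\medskip\noindent\textbf{Step 2: all high types have the same $\beta$.} Let $M>0$ be the maximum of $h_k(\delta)/\delta$ over $\Delta\setminus\{0\}$, and let $\theta$ be the largest maximizer. Define
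\[
H(\delta,x)=\frac{M\delta\,Y_\delta(x)}{Y_\delta(x_k)} .
\]
We have $\kappa_\delta\le M\delta/Y_\delta(x_k)$ on $\Delta$, with equality at $\theta$ and strict inequality above $\theta$. For a high type $i$, the same is therefore true of the inequality $h_i(\delta)\le H(\delta,x_i)$.

The function $H$ is affine in $x$. Both $H(\delta,x_k)=M\delta$ and $H(\delta,1)=M\delta/(x_k+\delta(1-x_k))$ are concave and strictly increasing in $\delta$. So $H(\cdot,x_i)$ is concave and strictly increasing for every high type.

Suppose that a high type $i$ uses some $\delta'<\theta$. Then $h_i(\theta)>h_i(\delta')$, and three facts follow.
\begin{itemize}
\item[(i)] It uses no $\delta''>\theta$. Otherwise replace a mixture of $\delta'$ and $\delta''$ with mean $\theta$ by the same mass on $\theta$. This preserves $s_i$ and $\beta_i$. It raises $\mathcal L$, by the concavity of $H$ and the strict inequality at $\delta''$.
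\item[(ii)] $s_i=1$. Otherwise replace a small mass $\varepsilon$ on $\delta'$ by the mass $\varepsilon(1-\delta')/(1-\theta)$ on $\theta$. This preserves $\beta_i$ and raises $\mathcal L$.
\item[(iii)] $\beta_i=\beta_{i+1}$. Otherwise move a small mass from $\delta'$ to $\theta$. This preserves $s_i$, lowers $\beta_i$ slightly and raises $\mathcal L$.
\end{itemize}
By (i) and (ii), $\beta_i>1-\theta$. Conversely, any type with $\beta_i>1-\theta$ uses a signal below $\theta$. Some high type uses $0$, so $b:=\beta_1>1-\theta$. Applying (i)--(iii) to $i=1,\dots,k$ in turn shows that every high type has $s_i=1$ and $\beta_i=b$, and uses no signal above $\theta$.

\medskip\noindent\textbf{Step 3: the best share $D$ has the same $\beta$.} Let $j\ge k$ be the last type with $\beta_j=b$. For $i\le j$ put
\[
\eta_i=\sum_{\delta<\theta}(\theta-\delta)z_{i\delta}\ \ge\ b-(1-\theta)s_i\ \ge\ \eta:=b-(1-\theta)>0 .
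\]
By Step 2, $\eta_i=\eta$ for high types. For each $i\le j$, move the fraction $\varepsilon/\eta_i$ of the mass on every $\delta<\theta$ to $\theta$. This preserves each $s_i$ and lowers $\beta_1,\dots,\beta_j$ by $\varepsilon$, so it is feasible for small $\varepsilon$. It cannot raise $\mathcal L$. As $d_i\ge0$,
\begin{equation}\label{move}
\sum_{\delta<\theta}\sum_{i\le j}\mu_iv_i\frac{z_{i\delta}}{\eta_i}\big(\kappa_\theta Y_\theta(x_i)-\kappa_\delta Y_\delta(x_i)\big)\le0 .
\end{equation}
High types have $\eta_i=\eta$ and lemons have $\eta_i\ge\eta$. So for each $\delta<\theta$,
\[
\sum_{i\le j}\mu_iv_i\frac{z_{i\delta}}{\eta_i}Y_\delta(x_i)\ge\frac{\Omega_\delta}{\eta}\ge0 .
\]
Thus \eqref{move} remains true when each $\kappa_\delta$ is raised to $M\delta/Y_\delta(x_k)$:
\begin{equation}\label{move2}
\sum_{\delta<\theta}\sum_{i\le j}\mu_iv_i\frac{z_{i\delta}}{\eta_i}\big(H(\theta,x_i)-H(\delta,x_i)\big)\le0 .
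\end{equation}
For $\delta<\theta$, the affine function
\[
x\mapsto H(\theta,x)-H(\delta,x)-M(\theta-\delta)\frac{1-x}{1-x_k}
\]
is zero at $x_k$ and positive at $1$. Its value at $x_i$, multiplied by $v_i$, is therefore nonnegative for every type. By the definition of $\eta_i$, the left side of \eqref{move2} is then at least $MN(u_j)/(1-x_k)$. So $N(u_j)\le0$. Since $u_j\ge\mu$, this means that $u_j\ge D$.

\medskip\noindent\textbf{Step 4: the payoff.} Put $X_\delta=\sum_i\mu_iv_ix_iz_{i\delta}$. By Lemma~\ref{sc}, $X_\delta\ge0$, and by Step 1, $X_0=W$. By Step 3, $\beta_i\ge b\,t_i(D)$ for all $i$, with equality for high types. Using $N(D)=0$ and $b\le1$,
\[
W\le\sum_\delta(1-\delta)X_\delta=\sum_i\mu_iv_ix_i\beta_i\le b\,[vx]_D=b\,V(D)\le V(D).\qedhere
\]
\end{proof}

\noindent\textbf{Upper bound.} If $R\ge K$, Theorem~\ref{lower} gives $W=0$ in every equilibrium. Let $R<K$, and take an equilibrium with $W>0$. Theorem~\ref{lower} gives $W\le V(\max\{\mu,R\})$. Since $D\ge\mu$, it is enough to show that $W\le T$ or $W\le V(D)$.

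Suppose that $E$ contains some $e<1$. It also contains some $e'>1$, by Theorem~\ref{lower}. The menu $F(e,e',D)$ is obedient, by $N(D)=0$ and Lemma~\ref{sc}. So $\Pi\ge D$, and \eqref{basic} gives $W\le V(D)$.

Otherwise $E\subset(1,\infty]$ by \eqref{noone}, and we may take $E$ finite by Lemma~\ref{finite}. If $\Pi\ge R_{\min E}$, Lemma~\ref{good}(b) gives $W\le T$. If $\Pi<R_{\min E}$, Lemma~\ref{binding} gives $W\le V(D)$.

\medskip\noindent\textbf{Attainment.} If $T>0$, let $(e,j)$ attain it. The menu $P(e,j)$ is obedient for $[e,\infty]$ and is optimal by Lemma~\ref{good}(b).

Next let $q=\max\{R,D\}\in[\mu,K)$, so that $V(q)>0$. If $q>\mu$, Theorem~\ref{construct} with $\hi=\infty$ attains $V(q)$. If $q=\mu$, then $N(\mu)=0$, so $k=1$, $x_1=1$ and $R=u_1x_1$. In that case $T\ge V(\mu)$, and a threshold attains the value.

\medskip\noindent\textbf{Necessity of bad news.} Let $\mu<R<K$ and $D\le R$. Theorems~\ref{lower} and~\ref{construct} give $W^*=V(R)$. In an equilibrium with this payoff, $R\le\Pi\le A$ and $V(A)\ge V(R)$. So $A=\Pi=R$, and all rents are zero. For $i\ge2$, the constraint $U_1\ge U_i+\beta_i(x_1-x_i)$ then gives $\beta_i\le0$. If $E$ contained no bad news, then $E\subset(1,\infty]$ by \eqref{noone}, and this would force $z_i=0$ for $i\ge2$. Then $A\le\mu<R$, a contradiction. \qed

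\subsection{Proof of Proposition 1}

Theorems~\ref{lower} and~\ref{value}, with $D=\mu\le R$, give $W^*=\pi^*(K-R)^+$.

I next compute $T$. For $e\ge1$ we have $u_iy_e(x_i)=(1-1/e)u_ix_i+u_i/e$. This is strictly smaller at every $i<j$ than at $j$. So every monopoly price for $y_e$ serves the types $1,\dots,j$. Since $y_e(1)=1$ and $y_e(x)\ge x$, the pair $(\infty,j)$ attains $T$, and
\[
T=\mu-\pi^*\sum_{i\le j}\mu_ix_i=\pi^*(K-R-S).
\]
If $T>0$, the threshold $\{\infty\}$ attains it. The threshold $[1,\infty]$ attains zero with the menu that follows \eqref{noone}, because no obedient menu earns more than $K$.

Now take an equilibrium with $W>0$ in which $E$ is a threshold or a subset of $[1,\infty]$. By \eqref{noone} and Lemma~\ref{finite}, we may assume that $E\subset(1,\infty]$ is finite. Let $e_1=\min E$ and $c=1-1/e_1$. For $\gamma\in[0,1]$, give type $i$ the mass $\sigma_i$ on $e_1$, where
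\[
\sigma_1=1,\qquad\sigma_i=\min\{1,\gamma\beta_i/c\}\quad(i\ge2).
\]
At $\gamma=0$ no lemon is accepted. At $\gamma=1$ every lemon has $s_i\le\sigma_i$ and $\beta_i\ge c\sigma_i$, and so $a_i\le\sigma_iy_{e_1}(x_i)$. Hence some $\gamma$ reproduces the equilibrium mass of accepted lemons. Fix this $\gamma$.

The high type is now accepted with probability one, so neither the acceptance rate nor the receiver's payoff falls. The new slopes $c\sigma_i$ are nonincreasing and are at most $\beta_i$ for $i\ge2$. By Lemma~\ref{good}(a), the new experiments can be priced without raising total rent. The resulting menu earns at least $\Pi$, and it is obedient with $e_1$ slack. So it is also an equilibrium menu, and Lemma~\ref{mix} gives $\Pi\ge R_{e_1}$. Lemma~\ref{good}(b), applied to the original menu, gives $W\le T$.

Finally, $S=0$ if and only if $j=1$, that is, if and only if $R=\mu$. This gives the last claim. \qed

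\subsection{Proof of Corollary 1}

Here $R_L=\max\{\mu,1/L\}=1/L>\mu=D$. For $q\ge\mu$ we have $V(q)=\mu-\pi^*q$ and $N(q)=-\pi^*(q-\mu)$. By Theorem~\ref{lower}, an equilibrium with $E\subset[0,L]$ has $W\le V(1/L)^+$. If $V(1/L)>0$, Theorem~\ref{construct} with $\hi=L$ and $q=1/L$ attains this bound, with the stated $\lo$.

A capped threshold that contains $1$ gives zero, by \eqref{noone}. By Lemma~\ref{rescale}, the sets $E\subset[1,L]$ correspond to subsets of $[1,\infty]$ in the model with $x=(1,1/L)$, and the capped thresholds among them correspond to thresholds. In that model $R=1/L$ and $S=\mu(1-1/L)$. Proposition~\ref{binary} gives the second formula. It vanishes for all $L<1/\mu$ when $1-\pi^*\le\pi^*(1-\mu)$, which is the condition $\mu\le2-1/\pi^*$. \qed

\end{document}
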